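# Determining the Dimension of Stationary Gaussian Curves at Every Signal-to-Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dimension of a random curve at level $\alpha$ is the number of Karhunen–Loève components needed to explain a proportion $\alpha$ of its variance. We consider $n$ Gaussian curves with a stationary covariance whose eigenvalues satisfy $\sum_{j>k}\lambda_j\le Mk\lambda_{k+1}$ for a known $M$. We show that a single estimator determines the dimension at all levels $\alpha\in(0,1)$ at once, to within one unit plus a relative error of $O_p(n^{-1/2})$. This includes dimensions arbitrarily larger than $n$. For completely observed independent curves, and $M$ above an absolute constant, we prove that the rate is optimal. In that setting no rule based on the sample eigenvalues is uniformly consistent, and no rule at all is uniformly consistent if stationarity, Gaussianity or the tail condition is dropped. For complete curves with polynomially decaying eigenvalues, the estimator also recovers the oracle description length criterion uniformly over all model orders.

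**Keywords:** Description length, dimension determination, displacement rank, Karhunen–Loève expansion, minimax lower bound, variance decomposition.

# 1 Introduction

A random curve $X$ in $\mathcal L^2_{[0,1]}$ with a finite second moment has a Karhunen–Loève expansion $X=\mu+\sum_j\xi_j\rho_j$, in which the uncorrelated scores $\xi_j$ have variances $\lambda_1\ge\lambda_2\ge\cdots$. If $k$ terms are kept, the residual variance and the proportion of variance explained are

$$r(k)=\sum_{j>k}\lambda_j\qquad\text{and}\qquad\pi_k=1-\frac{r(k)}{r(0)}.\tag{1}$$

Poskitt and Sengarapillai (2009) regard $SNR(k)=\pi_k/(1-\pi_k)$ as a signal-to-noise ratio, and call the first $k$ with $\pi_k\ge\alpha$ the dimension $k_\alpha$ of the process. They study its sample version for fixed $\alpha$, and leave open how $\alpha$ might approach one as the number of curves $n$ grows. Their procedures are built from the sample eigenvalues. At most $n-1$ of these are positive, so the dimensions reported never exceed $n-1$. This paper asks how far beyond that limit the dimension can be determined.

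Several lines of work bear on the question. Relative perturbation theory (Jirak, 2016; Jirak and Wahl, 2023) treats a growing number of sample eigenvalues, and is subject to the same limit. Ledoit and Wolf (2015) and Kong and Valiant (2017) estimate spectra whose length exceeds $n$, but $n$ must still grow with that length and the errors are additive. For stationary processes, a power-law tail of the spectral density can be identified from one path (see Stein, 1999), provided the tail is assumed to have that form.

The closest work concerns Toeplitz matrices. Following Cai et al. (2013), Eldar et al. (2020) estimate an arbitrary $T\times T$ Toeplitz covariance to within $\delta\lambda_1$ in operator norm from $O(\delta^{-2}\log T\log(T/\delta))$ samples. They, and Musco and Sheth (2024), also treat low-rank and nearly low-rank matrices. An error of $\delta\lambda_1$ gives no relative accuracy for the small eigenvalues that determine $k_\alpha$ when $\alpha$ is near one. Eldar et al. list continuous time and relative measures of error among their open questions.

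We show that for stationary Gaussian curves satisfying a tail condition, the number of curves needed does not depend on the dimension to be found. Order $\delta^{-2}$ independent curves give $|\tilde k_\alpha-k_\alpha|\le1+\delta k_\alpha$ for every $\alpha$. The spectral measure may be singular or atomic, the eigenvalues may be tied, and there is no logarithmic dependence on $k_\alpha$, on the grid size or on a condition number. We know of no earlier result of this kind. Lower bounds show that the rate is sharp, and that stationarity, Gaussianity and a tail condition are each needed. The estimator is defined by a minimax problem, and we do not give an efficient algorithm for it.

Section 2 sets out the model, and Section 3 develops a deviation inequality that holds at all resolutions. Section 4 contains the estimator and the main theorem, which Section 5 applies to description length. Section 6 gives the lower bounds. All proofs are in the Appendix.

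# 2 Data Structure and Dimension

Let $\mathcal H=\mathcal L^2(\nu)$. For *complete curves*, $\nu$ is Lebesgue measure on $[0,1]$. For *grid data*, $\nu$ is uniform on $\{1/T,\dots,1\}$. In the second case the eigenvalues and the dimension are those of the sampled process, and none of our constants depends on $T$.

Write $c_\omega(t)=\cos\omega t$ and $s_\omega(t)=\sin\omega t$. Let $\mathcal S$ be the set of stationary covariance operators

$$\Gamma=\int(c_\omega\otimes c_\omega+s_\omega\otimes s_\omega)\,dF(\omega),$$

where $F$ is any finite measure on $[0,\infty)$. Finite lists of eigenvalues are padded with zeros, and $r(x)$ is extended to real $x\ge0$ by linear interpolation.

**Definition 1** (Poskitt and Sengarapillai, 2009) *For $0<\alpha<1$, the dimension at signal-to-noise level $\alpha/(1-\alpha)$ is $k_\alpha=\min\{k\ge1:\pi_k\ge\alpha\}$.*

**Assumption 1** *The curves $X_1,\dots,X_n$ are jointly Gaussian, with common mean $\mu$ and common covariance $\Gamma$. For some $L\ge1$ and all $f_1,\dots,f_n\in\mathcal H$,*

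$$Var\Big[\sum_i\langle f_i,X_i\rangle\Big]\le L\sum_i\langle f_i,\Gamma f_i\rangle .$$

The mean is unknown and unrestricted. Independent curves have $L=1$, and $m$-dependent curves satisfy the condition with $L=m+1$.

**Assumption 2** *For a known $M\ge1$, $\Gamma$ belongs to the set $\mathcal S_M$ of nonzero members of $\mathcal S$ for which*

$$r(k)\le Mk\lambda_{k+1}\quad\text{for all }k\ge1.\tag{2}$$

Condition (2) holds for some $M$ if $\lambda_j\asymp j^{-a}$ with $a>1$, if $\lambda_j\asymp\exp(-cj^b)$ with $b,c>0$, or if the rank is finite.

Example 1: Given summable $\theta_q\ge0$ and independent standard normal $g_q,g_q'$, the process

$$X(t)=\sum_{q\ge1}\sqrt{2\theta_q}\,\{g_q\cos2\pi qt+g_q'\sin2\pi qt\}\tag{3}$$

is stationary. Its eigenvalues on $[0,1]$ are the $\theta_q$, each repeated twice. This family supplies our lower bounds. For a general $F$, the eigenfunctions are unknown and need not be sinusoids.

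# 3 Preliminary Results

Throughout, $C$ denotes a constant that depends at most on $M$ and may change between appearances, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. For $\eta>0$ put

$$N(\eta)=\#\{j:\lambda_j>\eta\},\qquad D(\eta)=\sum_j\min(\lambda_j,\eta).$$

The function $D$ is the reverse water-filling distortion of Gaussian source coding.

**Lemma 1** *Let $\Gamma\in\mathcal S_M$ and $\beta=M/(M+1)$. Then $x^{1/M}r(x)$ is nonincreasing on $[1,\infty)$, and for $0<\eta\le\varepsilon$,*

$$N(\eta)\le D(\eta)/\eta\le(M+1)(\varepsilon/\eta)^\beta\{1+N(\varepsilon)\}.$$

The next lemma says that a few sinusoids capture a stationary process down to a given resolution. It is a version of the frequency selection principle of Avron et al. (2019).

**Lemma 2** *Let $\Gamma\in\mathcal S$ and $\eta>0$. There is a nonempty set $\Omega$ of at most $C\{1+D(\eta)/\eta\}$ frequencies such that $\langle f,\Gamma f\rangle\le\eta\|f\|^2$ whenever $f$ is orthogonal to $c_\omega$ and $s_\omega$ for all $\omega\in\Omega$.*

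To compare $\Gamma,\Gamma'\in\mathcal S$ at resolution $\varepsilon>0$, set

$$\begin{gathered}\Delta=\Gamma'-\Gamma,\qquad H=\Gamma+\Gamma'+\varepsilon I,\qquad R=H^{-1},\qquad\Psi=R^{1/2}\Delta R^{1/2},\\A=R\Delta R,\qquad B=R\Delta R\Delta R,\qquad J=J_\varepsilon(\Gamma,\Gamma')=\operatorname{tr}\Psi^2.\end{gathered}\tag{4}$$

Since $\|\Psi\|\le1$, no single direction contributes more than one to $J$, however badly the two covariances disagree there.

Call a cone in a finite dimensional real vector space a *quadratic cone with $p$ parameters* if it is the image of $\mathbb R^p$ under a polynomial map of degree at most two. Linear maps preserve this property. A general bilinear form on the span of $K$ frequencies has order $K^2$ parameters. The classical displacement structure of Toeplitz inverses (Kailath et al., 1979) reduces this to order $K$.

**Lemma 3** *Let $\mathcal V$ be spanned by $c_\omega$ and $s_\omega$ for $K\ge1$ frequencies. As $\Gamma,\Gamma'\in\mathcal S$ and $\varepsilon>0$ vary, the bilinear forms that $A$ and $B$ induce on $\mathcal V$ all lie in one quadratic cone with at most $52K$ parameters.*

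**Lemma 4** *Let $\mathcal K$ be a quadratic cone with $p\ge1$ parameters in a Euclidean space, and let $g$ be a centred Gaussian vector with covariance at most $\sigma^2I$. Then for $q\ge1$,*

$$\Big\|\sup_{v\in\mathcal K\setminus\{0\}}\frac{|\langle v,g\rangle|}{\|v\|}\Big\|_q\le C\sigma\sqrt{p+q}.$$

This bound involves neither the ambient dimension nor the coefficients of the polynomial map. For that reason nearly coincident frequencies cause no difficulty.

Let $S=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$ be the sample covariance. Together, the four lemmas give the inequality on which the estimator rests.

**Lemma 5** *Suppose that Assumptions 1 and 2 hold, and let $z\ge1$. With probability at least $1-e^{-z}$, for all $\Gamma'\in\mathcal S$ and all $\varepsilon>0$,*

$$|\operatorname{tr}A(S-\Gamma)|\le\frac J4+\frac{CL\{N(\varepsilon)+z\}}n.$$

The last lemma converts bounds on $J$ into bounds on the spectrum. A prime marks a quantity computed from $\Gamma'$.

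**Lemma 6** *There is a $\delta_0>0$, depending only on $M$, with the following property. Let $\Gamma,\Gamma'\in\mathcal S_M$ and $0<\delta\le\delta_0$, and suppose that*

$$J_\varepsilon(\Gamma,\Gamma')\le\delta^2\{1+N(\varepsilon)+N'(\varepsilon)\}\quad\text{for all }\varepsilon>0.$$

*Then $\rho^{-1}D(\eta)\le D'(\eta)\le\rho D(\eta)$ for all $\eta>0$, where $\rho=1+C\delta$.*

# 4 Variance Decomposition at Every Level

We choose a covariance that no rival beats by much at any resolution. Selection by pairwise comparison is borrowed from $\rho$-estimation (Baraud et al., 2017). With $R=(\Gamma_1+\Gamma_2+\varepsilon I)^{-1}$, measure the evidence for $\Gamma_2$ against $\Gamma_1$ by

$$\Lambda_\varepsilon(\Gamma_1,\Gamma_2)=\operatorname{tr}\Big[R(\Gamma_2-\Gamma_1)R\Big(S-\frac{\Gamma_1+\Gamma_2}2\Big)\Big],$$

and put

$$\Upsilon(\Gamma_1)=\sup_{\varepsilon>0}\ \sup_{\Gamma_2\in\mathcal S}\ \frac{\Lambda_\varepsilon(\Gamma_1,\Gamma_2)}{1+N_{\Gamma_1}(\varepsilon)}.$$

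Let $\tilde\Gamma$ minimize $\Upsilon$ over $\mathcal S_M$ to within $1/n$. The suprema can be restricted to countable sets, so $\Upsilon$ is a Borel function of the spectral measure and the data. A universally measurable choice of $\tilde\Gamma$ therefore exists, by the Jankov–von Neumann theorem. A tilde marks a quantity computed from $\tilde\Gamma$. The construction uses $M$, but not $L$ or $\alpha$.

**Theorem 1** *There is a constant $C_0$, depending only on $M$, for which the following holds. Suppose that Assumptions 1 and 2 hold, that $z\ge1$ and that $n\ge C_0Lz$. Put $\delta_n=C_0\sqrt{Lz/n}$. Then with probability at least $1-e^{-z}$,*

$$\tilde\pi_{\lceil(1+\delta_n)k\rceil}\ge\pi_k\quad\text{and}\quad\pi_{\lceil(1+\delta_n)k\rceil}\ge\tilde\pi_k\qquad\text{for all }k\ge1,\tag{5}$$

*and consequently*

$$|\tilde k_\alpha-k_\alpha|\le1+\delta_nk_\alpha\qquad\text{for all }\alpha\in(0,1).\tag{6}$$

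For such processes, $\alpha$ may approach one at any speed and may be chosen after seeing the data. The number of curves that determines a dimension of a hundred to within ten per cent also determines a dimension of a million to within ten per cent.

# 5 Description Length

Poskitt and Sengarapillai (2009) compare their two-stage criterion with the oracle version

$$\overline{DL}_2(k)=\log(1-\pi_k)+k\log(n)/n.$$

In their mass spectroscopy example the sample criterion has its global minimum at the saturation boundary, and they propose restricting the search or stopping at the first local minimum. Let $\widetilde{DL}_2(k)$ be the criterion computed from $\tilde\pi_k$.

**Theorem 2** *Suppose that complete curves satisfy Assumptions 1 and 2 with $L$ and $\Gamma$ fixed, and that $\lambda_j\asymp j^{-a}$ for some $a>1$. Then*

$$\sup_{k\ge0}\big|\widetilde{DL}_2(k)-\overline{DL}_2(k)\big|=O_p(n^{-1/2}),\qquad\sup_{k\ge1}\Big|\frac{\widetilde{SNR}(k)}{SNR(k)}-1\Big|=O_p(n^{-1/2}).$$

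*With probability tending to one, $\widetilde{DL}_2$ has a minimizer $\tilde k$ over all $k\ge0$, and $\overline{DL}_2(\tilde k)-\min_k\overline{DL}_2(k)=O_p(n^{-1/2})$.*

Under these conditions the search needs no restriction.

# 6 Lower Bounds

In this section the curves are complete, independent and centred. For a rule $\check k=(\check k_\alpha)$, put

$$\mathcal E(\check k)=\sup_{0<\alpha<1}\frac{|\check k_\alpha-k_\alpha|-1}{k_\alpha}.$$

Theorem 1 bounds $\mathcal E$ for our estimator by $\delta_n$.

**Theorem 3** *There is an absolute constant $M_0$ such that the following hold for every $n$ and every rule $\check k$.*

*(a) For some Gaussian process with covariance in $\mathcal S_{M_0}$, $Prob[\mathcal E(\check k)\ge n^{-1/2}/25]\ge1/4$.*

*Moreover, $Prob[\mathcal E(\check k)\ge1/25]\ge1/4$ for some process in each of the following classes:*

*(b) Gaussian processes with covariance in $\mathcal S_{M_0}$, provided that $\check k$ depends only on the inner products $\langle X_i,X_j\rangle$;*

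*(c) Gaussian processes with a continuous, possibly nonstationary, covariance satisfying (2) with $M=M_0$;*

*(d) bounded, strictly stationary processes with covariance in $\mathcal S_{M_0}$;*

*(e) Gaussian processes with covariance in $\mathcal S$.*

The sample eigenvalues are functions of the inner products. Part (b) therefore shows that no penalty or bias correction applied to them can attain (6) over $\mathcal S_{M_0}$ for large $n$. The time ordering within the curves has to be used.

One might try to prove Theorem 1 by first estimating every eigenvalue with small relative error. That is impossible.

**Theorem 4** *For every $n$ and every estimator $(\check\lambda_j)$ there is a Gaussian process with covariance in $\mathcal S_3$, and with all $\lambda_j>0$, for which $\sup_j|\check\lambda_j/\lambda_j-1|\ge1/3$ almost surely.*

In particular, no estimator achieves $\frac34\Gamma\le\check\Gamma\le\frac54\Gamma$ with positive probability throughout $\mathcal S_3$. The dimension can thus be estimated at all levels even though the covariance cannot be estimated with relative accuracy.

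# Appendix: Proofs

**Proof of Lemma 1:** On $(k,k+1)$, with $k\ge1$, we have $-dr/dx=\lambda_{k+1}\ge r(k)/(Mk)\ge r(x)/(Mx)$. This gives the first statement. The bound $N(\eta)\le D(\eta)/\eta$ is immediate.

Let $s<\lambda_1$ and $k=N(s)\ge1$. Then $\lambda_{k+1}\le s$, so by (2),

$$D(s)=ks+r(k)\le(M+1)sN(s).$$

Since $dD/ds=N(s)$ almost everywhere, $s^{\beta-1}D(s)$ is nondecreasing on $(0,\lambda_1]$. For $\eta\le\varepsilon<\lambda_1$ it follows that

$$D(\eta)/\eta\le(\varepsilon/\eta)^\beta D(\varepsilon)/\varepsilon\le(M+1)(\varepsilon/\eta)^\beta N(\varepsilon).$$

For $\varepsilon\ge\lambda_1$, note that $D(s)=r(0)\le(M+1)\lambda_1$ when $s\ge\lambda_1$. The same monotonicity gives $D(\eta)/\eta\le(M+1)\max\{1,(\lambda_1/\eta)^\beta\}\le(M+1)(\varepsilon/\eta)^\beta$. □

**Proof of Lemma 2:** We use the following result of Cohen et al. (2016, Section 4). If finitely many vectors satisfy $\sum v_i\otimes v_i\le I$ and $\sum\|v_i\|^2\le d$, where $d\ge1$, then there are weights $w_i\ge0$, at most $Cd$ of them nonzero, with $\|\sum(w_i-1)v_i\otimes v_i\|\le1/2$.

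Choose $\Gamma_0\in\mathcal S$ with a finitely supported spectral measure, within $\eta/2$ of $\Gamma$ in trace norm. The two eigenvalue sequences then differ by at most $\eta/2$ in $\ell^1$. Write $\Gamma_0=\sum u_i\otimes u_i$, where each $u_i$ is a multiple of some $c_\omega$ or $s_\omega$. The vectors $v_i=(\Gamma_0+\eta I/2)^{-1/2}u_i$ satisfy the hypotheses above with $d=1+2D(\eta)/\eta$. Let $\Omega$ consist of zero and the frequencies that receive a nonzero weight.

Let $f$ be as in the statement, and put $g=(\Gamma_0+\eta I/2)^{1/2}f$. Then $\sum w_i\langle g,v_i\rangle^2=0$, and hence

$$\langle f,\Gamma_0f\rangle=\sum\langle g,v_i\rangle^2\le\tfrac12\|g\|^2=\tfrac12\langle f,\Gamma_0f\rangle+\tfrac\eta4\|f\|^2.$$

Thus $\langle f,\Gamma_0f\rangle\le\eta\|f\|^2/2$, and $\langle f,\Gamma f\rangle\le\eta\|f\|^2$. □

**Proof of Lemma 3:** Let $\omega,\omega'$ range over the given frequencies and their negatives, with repetitions removed (modulo $2\pi T$ for grid data). There are $K'\le2K$ of them. Put $e_\omega(t)=e^{i\omega t}$, and for an operator $O$ let $G(O)=[\langle Oe_\omega,e_{\omega'}\rangle]$. Let $h_{\omega\omega'}$ equal $1-e^{i(\omega-\omega')/T}$ for grid data and $\omega-\omega'$ for complete curves. It vanishes only on the diagonal. Writing $\circ$ for the entrywise product, we claim that

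$$\operatorname{rank}\{h\circ G(H_0^{-1})\}\le2\quad\text{whenever }H_0=\Gamma_0+\varepsilon I,\ \Gamma_0\in\mathcal S.\tag{7}$$

For grid data, $H_0$ is a positive definite Toeplitz matrix. Its leading and trailing blocks of order $T-1$ are the same matrix $H_-$. By block inversion, $H_0^{-1}$ differs by rank one from each of $\operatorname{diag}(H_-^{-1},0)$ and $\operatorname{diag}(0,H_-^{-1})$. If $G^-$ is the matrix $G(\cdot)$ of the first of these, then that of the second is $ZG^-Z^*$, where $Z=\operatorname{diag}(e^{i\omega/T})$. With $G=G(H_0^{-1})$,

$$h\circ G=G-ZGZ^*=(G-ZG^-Z^*)-Z(G-G^-)Z^*,$$

which has rank at most two.

For complete curves, identify grid functions with step functions and let $T\to\infty$. The discretized kernel and exponentials converge uniformly, so the matrices $G$ converge. Also $T(1-e^{i(\omega-\omega')/T})\to-i(\omega-\omega')$. Rank bounds are preserved under limits, so (7) follows.

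For $|s|<1$, (7) applies to $H+s\Delta=(1-s)\Gamma+(1+s)\Gamma'+\varepsilon I$. Since

$$(H+s\Delta)^{-1}=R-sA+s^2B+O(s^3),$$

taking limits of first and second difference quotients shows that $h\circ G(A)$ and $h\circ G(B)$ have rank at most six.

Both $G(A)$ and $G(B)$ therefore belong to the set of matrices with an arbitrary diagonal and with off-diagonal entries $\sum_{j=1}^6a_{\omega j}b_{\omega'j}/h_{\omega\omega'}$. This is a quadratic cone with $13K'$ complex parameters, hence at most $52K$ real ones. Finally, the form that a real operator $O$ induces on $\mathcal V$ is a fixed real-linear function of $G(O)$. □

**Proof of Lemma 4:** We combine the random separation argument of Dudley (1978) with a theorem of Warren (1968): if $s\ge p$, then $s$ polynomials of degree at most two in $p$ real variables realize at most $(8es/p)^p$ patterns of strict signs.

Let $v_1,\dots,v_m$ be unit vectors in $\mathcal K$ at mutual distance at least $\delta\in(0,1]$. Let $\gamma$ be a standard normal vector, and let $u$ be independent and uniform on $[-2,2]$. For $i\ne j$, with probability at least $1/2$, the numbers $\langle v_i,\gamma\rangle$ and $\langle v_j,\gamma\rangle$ both lie in $[-2,2]$ and differ by at least $\delta/2$. So $u$ separates them with probability at least $\delta/16$.

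Take $s=p+\lceil32\delta^{-1}\log m\rceil$ independent copies of $(\gamma,u)$. By a union bound, some realization gives the $v_i$ distinct patterns of strict signs of $\langle v_i,\gamma\rangle-u$. These expressions have degree at most two in the parameters, so Warren's theorem applies. With $y=p^{-1}\log m$ it gives $e^y\le8e(2+32y/\delta)$, and hence $\log m\le Cp\log(2/\delta)$.

Dudley's entropy integral now bounds the mean of the supremum by $C\sigma\sqrt p$. The supremum is a $\sigma$-Lipschitz function of a standard normal vector, so Gaussian concentration gives the moment bound (see Vershynin, 2018, for both tools). □

**Proof of Lemma 5:** Fix $\varepsilon_0>0$ and put $d=1+N(\varepsilon_0)$. Let $Z$ be the supremum of $(|\operatorname{tr}A(S-\Gamma)|-J/4)_+$ over $\Gamma'\in\mathcal S$ and $\varepsilon\ge\varepsilon_0$. Steps 1 to 3 show that

$$\|Z\|_q\le CL(d+q)/n,\qquad q\ge1.\tag{8}$$

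*Step 1: decomposition by resolution.* Put $W=(\Gamma+\varepsilon_0I)^{1/2}$ and $Y_i=W^{-1}(X_i-\mu)$. Each $Y_i$ has covariance $\Sigma=\Gamma W^{-2}\le I$, and $\operatorname{tr}\Sigma\le D(\varepsilon_0)/\varepsilon_0\le Cd$ by Lemma 1. Regard $Y=(Y_1,\dots,Y_n)$ as an element of $\mathcal H^n$, on which operators act coordinatewise.

Let $A_0=WAW$ and $B_0=WBW$. Since $W^2\le H$, the operator $\Theta=R^{1/2}W$ is a contraction. As $A_0=\Theta^*\Psi\Theta$ and $B_0=\Theta^*\Psi^2\Theta$,

$$A_0^2\le B_0\le I,\qquad\operatorname{tr}B_0\le J.\tag{9}$$

For $l\ge0$, let $\Omega_l$ be the union of the sets given by Lemma 2 for $\eta=4^{-j}\varepsilon_0$, $0\le j\le l$. By Lemma 1, $|\Omega_l|\le C4^{\beta l}d$. Let $\mathcal V_l$ be the span of the corresponding sinusoids and $P_l$ the orthogonal projection onto $W^{-1}\mathcal V_l$. Put $P_{-1}=0$ and $Q_l=P_l-P_{l-1}$.

If $P_lg=0$, then $f=W^{-1}g$ is orthogonal to $\mathcal V_l$, and so

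$$\langle g,\Sigma g\rangle=\langle f,\Gamma f\rangle\le4^{-l}\varepsilon_0\|f\|^2\le4^{-l}\|g\|^2.$$

Hence $Q_l\Sigma Q_l\le4^{1-l}I$, and $P_lY\to Y$ almost surely.

For fixed $u\in\mathcal H^n$, Lemma 3 places all the vectors $P_lA_0P_lu$ and $P_lB_0P_lu$ in a quadratic cone $\mathcal K_l(u)$ with at most $C4^{\beta l}d$ parameters. Define

$$\chi_l(u,v)=\sup_{y\in\mathcal K_l(u)\setminus\{0\}}|\langle y,Q_lv\rangle|/\|y\|,$$

an empty supremum being zero. Suppose that $v$ is distributed as $Y$ and is independent of $u$. By Assumption 1, $Q_lv$ has covariance at most $4^{1-l}LI$. Lemma 4, applied conditionally on $u$, gives

$$\|\chi_l(u,v)\|_q\le C2^{-l}\sqrt{L(4^{\beta l}d+q)}.\tag{10}$$

Because $\beta<1$, these bounds sum over $l$ to at most $C\sqrt{L(d+q)}$.

*Step 2: a bound on $\|A_0P_lY\|$.* Let $Y'$ be an independent copy of $Y$. Then $U=(Y+Y')/\sqrt2$ and $V=(Y-Y')/\sqrt2$ are independent of each other and distributed as $Y$. For every symmetric $O$,

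$$\langle Y,OY\rangle-\langle Y',OY'\rangle=2\langle OU,V\rangle.\tag{11}$$

Put $a=\|B_0^{1/2}Q_lY\|$ and $a'=\|B_0^{1/2}Q_lY'\|$. Applying (11) to $Q_lB_0Q_l$, and using $B_0\le I$,

$$a^2-a'^2\le2\chi_l(Q_lU,V)\|B_0Q_lU\|\le\sqrt2\,\chi_l(Q_lU,V)(a+a').$$

Thus $a\le a'+\sqrt2\chi_l(Q_lU,V)$. By (9),

$$E[a'^2]=n\operatorname{tr}(B_0Q_l\Sigma Q_l)\le4^{1-l}nJ.$$

Integrate the bound on $a$ over $Y'$ and sum over $l$. Since $A_0^2\le B_0$, we obtain, simultaneously for all $l$, $\Gamma'$ and $\varepsilon\ge\varepsilon_0$,

$$\|A_0P_lY\|\le\sum_{j\le l}\|B_0^{1/2}Q_jY\|\le4\sqrt{nJ}+\zeta(Y),\tag{12}$$

where $\zeta(Y)=\sqrt2\sum_jE[\chi_j(Q_jU,V)\mid Y]$. By (10), $\|\zeta(Y)\|_q\le C\sqrt{L(d+q)}$. Inequality (12) holds for each value of $Y$, so it also holds with $U$ or $V$ in its place.

*Step 3: the quadratic form.* Telescoping $\langle A_0P_lU,P_lV\rangle$ gives

$$\langle A_0U,V\rangle=\sum_{l\ge0}\{\langle A_0P_lU,Q_lV\rangle+\langle A_0P_{l-1}V,Q_lU\rangle\}.$$

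Let $\chi=\sum_l\{\chi_l(U,V)+\chi_l(P_{l-1}V,U)\}$, so that $\|\chi\|_q\le C\sqrt{L(d+q)}$ by (10). By (12),

$$2|\langle A_0U,V\rangle|\le2\chi\{4\sqrt{nJ}+\zeta(U)+\zeta(V)\}\le\frac{nJ}4+64\chi^2+2\chi\{\zeta(U)+\zeta(V)\}.$$

By (11),

$$\operatorname{tr}A(S-\Gamma)=\frac2nE[\langle A_0U,V\rangle\mid Y]-\langle\bar Y,A_0\bar Y\rangle.$$

Therefore

$$Z\le n^{-1}E\big[64\chi^2+2\chi\{\zeta(U)+\zeta(V)\}\,\big|\,Y\big]+\|\bar Y\|^2.$$

By the Jensen and Cauchy–Schwarz inequalities, the first term has $L^q$ norm at most $CL(d+q)/n$. So does the second, because $\bar Y$ is centred Gaussian with covariance at most $L\Sigma/n$. This proves (8).

*Step 4: all resolutions.* For $m\ge0$, define $Z_m$ as $Z$, but with the supremum taken over all $\varepsilon>0$ for which $N(\varepsilon)<2^m$. These values of $\varepsilon$ form a half-line, so (8) and monotone convergence give $\|Z_m\|_q\le CL(2^m+q)/n$. Markov's inequality with $q=2^m+z$ shows that $Z_m\le CL(2^m+z)/n$ except with probability $e^{-2^m-z}$. These probabilities sum to less than $e^{-z}$. Given $\varepsilon$, take the least $m$ with $2^m>N(\varepsilon)$, and note that $2^m\le2N(\varepsilon)+1$. □

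**Proof of Lemma 6:** Write $N^*=1+N+N'$, take $\delta\le1$ and fix $\varepsilon$. At most $4J$ eigenvalues of $\Psi$ exceed $1/2$ in modulus. Hence there is a closed subspace $\mathcal L$, of codimension at most $4J$, on which $|\langle f,\Delta f\rangle|\le\frac12\langle f,Hf\rangle$.

For $0\le s\le1$, let $\Gamma_s$ be the compression of $\Gamma+s\Delta$ to $\mathcal L$. From $\Gamma+s\Delta+\varepsilon I/2=H/2+(s-\frac12)\Delta$ we get

$$\langle f,Hf\rangle\le4\langle f,\Gamma_sf\rangle+2\varepsilon\|f\|^2,\qquad f\in\mathcal L.\tag{13}$$

Let $\phi$ be smooth with $\phi(0)=0$, and let its derivative $\dot\phi$ take values in $[0,1]$ and be supported in $(\varepsilon/4,\varepsilon)$. Let $\Pi=\dot\phi(\Gamma_s)$, extended by zero on $\mathcal L^\perp$. By the min-max principle, $\Pi$ has rank at most $N^*(\varepsilon/4)$. By (13), $\|H^{1/2}\Pi H^{1/2}\|\le6\varepsilon$. The Cauchy–Schwarz inequality gives

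$$\Big|\frac d{ds}\operatorname{tr}\phi(\Gamma_s)\Big|=|\operatorname{tr}\Pi\Delta|=|\operatorname{tr}(H^{1/2}\Pi H^{1/2}\Psi)|\le6\varepsilon\sqrt{N^*(\varepsilon/4)J}.$$

By interlacing, compression to $\mathcal L$ lowers each of $\operatorname{tr}\phi(\Gamma)$ and $\operatorname{tr}\phi(\Gamma')$ by an amount in $[0,4J\varepsilon]$. Consequently

$$|\operatorname{tr}\phi(\Gamma)-\operatorname{tr}\phi(\Gamma')|\le4J\varepsilon+6\varepsilon\sqrt{N^*(\varepsilon/4)J}\le10\delta\varepsilon N^*(\varepsilon/4).$$

Let $\phi(x)$ increase to $\min(x,\varepsilon)-\min(x,\varepsilon/4)$, so that $\operatorname{tr}\phi(\Gamma)\to D(\varepsilon)-D(\varepsilon/4)$. Sum over $\varepsilon=4^{-l}\eta$, $l\ge0$. Since $D(0+)=D'(0+)=0$, Lemma 1 yields

$$|D(\eta)-D'(\eta)|\le10\delta\eta\sum_{l\ge0}4^{-l}N^*(4^{-l-1}\eta)\le C\delta\eta N^*(\eta).$$

If $\eta\le\max(\lambda_1,\lambda_1')$, then $\eta N^*(\eta)\le2\{D(\eta)+D'(\eta)\}$, and the conclusion follows when $\delta_0$ is small enough. Beyond that point $D$ and $D'$ are constant. □

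**Proof of Theorem 1:** Work on the event of Lemma 5. In the notation (4),

$$\Lambda_\varepsilon(\Gamma,\Gamma')=\operatorname{tr}A(S-\Gamma)-J/2\le-J/4+CL\{N(\varepsilon)+z\}/n.$$

Hence $\Upsilon(\Gamma)\le CLz/n$, and so $\Upsilon(\tilde\Gamma)\le CLz/n$. Because $\Lambda_\varepsilon$ is antisymmetric,

$$\tfrac14J_\varepsilon(\Gamma,\tilde\Gamma)-\frac{CL\{N(\varepsilon)+z\}}n\le\Lambda_\varepsilon(\tilde\Gamma,\Gamma)\le\frac{CLz\{1+\tilde N(\varepsilon)\}}n$$

for every $\varepsilon$. If $C_0$ is large enough, Lemma 6 applies with $\delta=C\sqrt{Lz/n}$. It gives $\rho^{-1}D\le\tilde D\le\rho D$, where $\rho=1+C\sqrt{Lz/n}\le2$.

Next, $r(x)=\sup_{\eta>0}\{D(\eta)-x\eta\}$. Indeed, $D(\eta)\le x\eta+r(x)$ for integer $x$, and hence for all $x\ge0$ by interpolation. Equality is approached as $\eta\downarrow\lambda_{\lfloor x\rfloor+1}$. It follows that

$$\rho^{-1}r(\rho x)\le\tilde r(x)\le\rho\,r(x/\rho),\qquad x\ge0.\tag{14}$$

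For $k\ge1$, (14) and the first part of Lemma 1 give

$$\frac{\tilde r(\rho^{2M+1}k)}{\tilde r(0)}\le\rho^2\,\frac{r(\rho^{2M}k)}{r(0)}\le\frac{r(k)}{r(0)}.$$

The same holds with $\Gamma$ and $\tilde\Gamma$ interchanged, since both lie in $\mathcal S_M$. For $C_0$ large enough, $\rho^{2M+1}\le1+\delta_n$, which proves (5).

Taking $k=k_\alpha$ and $k=\tilde k_\alpha$ in (5) gives $\tilde k_\alpha<(1+\delta_n)k_\alpha+1$ and $k_\alpha<(1+\delta_n)\tilde k_\alpha+1$. These imply (6). □

**Proof of Theorem 2:** Here constants may depend on $\Gamma$. For $k\ge1$ and $1\le\rho\le2$,

$$r(k/\rho)-r(\rho k)\le(\rho-\rho^{-1})k\lambda_{\lfloor k/\rho\rfloor+1}\le C(\rho-1)k^{1-a}\le C(\rho-1)r(k).$$

With (14), this gives $\sup_{k\ge0}|\tilde r(k)/r(k)-1|=O_p(n^{-1/2})$. Both uniform bounds follow from (1), using $\pi_k\ge\pi_1>0$ for the second.

For fixed $n\ge2$, $\overline{DL}_2(k)\to\infty$ as $k\to\infty$. Hence both criteria have minimizers whenever their uniform distance is finite, and the excess of $\overline{DL}_2(\tilde k)$ over the minimum is at most twice that distance. □

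**Proof of Theorem 3:** We use Le Cam's method. Suppose that two priors make the information available to the rule differ by at most $1/2$ in total variation. Suppose also that, at some $\alpha$, they fix the dimension at $k$ and $k'$ respectively, with

$$|k-k'|\ge2+b(k+k').\tag{15}$$

The events $|\check k_\alpha-k|<1+bk$ and $|\check k_\alpha-k'|<1+bk'$ are disjoint. So one of them fails with probability at least $1/4$ under its own prior, and $Prob[\mathcal E\ge b]\ge1/4$ for some process.

(a) In (3) take $\theta_q=q^{-2}$. For the alternative, change $\theta_1$ to $1+h$, where $h=n^{-1/2}$. The Kullback–Leibler divergence is $n\{h-\log(1+h)\}\le1/2$, so Pinsker's inequality bounds the total variation by $1/2$.

In both models $r(k)\sim4/k$, and so $k_\alpha\sim4/\{(1-\alpha)r(0)\}$ as $\alpha\to1$. The two values of $r(0)$ are $\pi^2/3$ and $\pi^2/3+2h$. Thus $|k-k'|/(k+k')\to h/(\pi^2/3+h)>h/5$, and (15) holds with $b=h/5$ for $\alpha$ near one.

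(b) Let $Q$ be a large multiple of five. In (3) take $\theta_q=q^{-2}$ outside the block $Q<q\le4Q$. Inside the block, use each of the values $a_l/(8Q^2)$, $l=1,2,3$, exactly $Q$ times. The triple $(a_1,a_2,a_3)$ is $(2,3,7)$ in the first model and $(1,5,6)$ in the second. Both triples have sum $12$ and sum of squares $62$. In both models $\lambda_j\asymp j^{-2}$ with absolute constants, so (2) holds with an absolute $M_0$, which we choose to cover (a) as well.

The block values lie between $(4Q)^{-2}$ and $Q^{-2}$, and the total variances agree. Let $\alpha$ be the value of $\pi_{4Q}$ in the first model, so that $k=4Q$. In the second model the first $4Q$ eigenvalues fall short by $2Q/(8Q^2)$, and the next $2Q$ eigenvalues equal $5/(8Q^2)$. Hence $k'=22Q/5$ and $|k-k'|/(k+k')=1/21$. For large $Q$, (15) holds with $b=1/25$.

The matrix of inner products is the sum of two independent parts. One has the same law in both models. The other is $(8Q^2)^{-1}\sum_la_lW_l$, where the $W_l$ are independent $n\times n$ standard Wishart matrices with $2Q$ degrees of freedom.

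For fixed $n$, $(W_l-2QI)/\sqrt{2Q}$ converges in total variation to a Gaussian orthogonal ensemble matrix $\Xi$ as $Q\to\infty$ (Jiang and Li, 2015; Bubeck et al., 2016). In both models, therefore, the law of $\sum_la_lW_l$ is within $o(1)$ of that of $24QI+\sqrt{124Q}\,\Xi$. The total variation between the models is below $1/2$ for large $Q$.

(c) In the models of (b), apply one Haar distributed orthogonal transformation, common to all the curves, to the $6Q$-dimensional span of the block. The eigenvalues are unchanged and the covariance remains continuous. The law of the $n\times6Q$ matrix of block coordinates is now invariant under right multiplication by orthogonal matrices. Its conditional law given its matrix of inner products is therefore the same under both priors. The total variation bound in (b) thus holds for the full data.

(d) With the sequences of (b), let $X(t)=\sqrt2\cos(2\pi\Omega t+\Phi)$, where $Prob[\Omega=q]$ is proportional to $\theta_q$ and $\Phi$ is independent and uniform on $[0,2\pi]$. This process is bounded and strictly stationary, and its eigenvalues are proportional to those in (b). The two laws of $\Omega$ differ only on the block, which has probability $O(1/Q)$. The total variation for $n$ curves is $O(n/Q)$, which is below $1/2$ for large $Q$.

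(e) Repeat (a) with $\theta_q=1/\{q\log^2(eq)\}$. Now $r(k)\sim2/\log k$, so $\log k_\alpha\sim2/\{(1-\alpha)r(0)\}$. The two values of $r(0)$ differ, so the ratio of the larger dimension to the smaller diverges as $\alpha\to1$. Hence (15) holds with $b=1/2$ for $\alpha$ near one. □

**Proof of Theorem 4:** In (3) take $\theta_q=b_q8^{-q}$, where the $b_q$ are independent and uniform on $\{1,2\}$. Then $\theta_{q+1}\le\theta_q/4$, so $\lambda_{2q}=\theta_q$ and (2) holds with $M=3$. If $|\check\lambda_{2q}/\lambda_{2q}-1|<1/3$, then comparing $8^q\check\lambda_{2q}$ with $4/3$ identifies $b_q$.

After rescaling, the pairs formed by $b_q$ and the Fourier coefficients at frequency $q$ are independent and identically distributed over $q$. The best rule guesses a single $b_q$ correctly with some probability $p<1$. By independence, no rule guesses the first $Q$ correctly with probability above $p^Q$. The event $\sup_j|\check\lambda_j/\lambda_j-1|<1/3$ therefore has probability zero under the prior, and hence under some member of the family. □

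# References

Avron, H., M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh (2019). A universal sampling method for reconstructing signals with simple Fourier transforms. *Proceedings of STOC 2019*.

Baraud, Y., L. Birgé, and M. Sart (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae 207*, 425–517.

Bubeck, S., J. Ding, R. Eldan, and M. Z. Rácz (2016). Testing for high-dimensional geometry in random graphs. *Random Structures and Algorithms 49*, 503–532.

Cai, T. T., Z. Ren, and H. H. Zhou (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probability Theory and Related Fields 156*, 101–143.

Cohen, M. B., J. Nelson, and D. P. Woodruff (2016). Optimal approximate matrix product in terms of stable rank. *Proceedings of ICALP 2016*. Full version, arXiv:1507.02268.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability 6*, 899–929.

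Eldar, Y. C., J. Li, C. Musco, and C. Musco (2020). Sample efficient Toeplitz covariance estimation. *Proceedings of SODA 2020*. arXiv:1905.05643.

Jiang, T. and D. Li (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability 28*, 804–847.

Jirak, M. (2016). Optimal eigen expansions and uniform bounds. *Probability Theory and Related Fields 166*, 753–799.

Jirak, M. and M. Wahl (2023). Relative perturbation bounds with applications to empirical covariance operators. *Advances in Mathematics 412*, 108808.

Kailath, T., S.-Y. Kung, and M. Morf (1979). Displacement ranks of matrices and linear equations. *Journal of Mathematical Analysis and Applications 68*, 395–407.

Kong, W. and G. Valiant (2017). Spectrum estimation from samples. *Annals of Statistics 45*, 2218–2247.

Ledoit, O. and M. Wolf (2015). Spectrum estimation: A unified framework for covariance matrix estimation and PCA in large dimensions. *Journal of Multivariate Analysis 139*, 360–384.

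Musco, C. and K. Sheth (2024). Sublinear time low-rank approximation of Toeplitz matrices. arXiv:2404.13757.

Poskitt, D. S. and A. Sengarapillai (2009). Description length and dimensionality reduction in functional data analysis. Working Paper 13/2009, Department of Econometrics and Business Statistics, Monash University.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer, New York.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society 133*, 167–178.
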